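\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Simpler Linear-Time Approximation for Task Offloading with Forwarding in\\ Mobile Edge Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the deadline-constrained task offloading and resource allocation problem $\mathbf{P}$ for which Gao, Gao, Yuhas, and Easwaran gave $\mathtt{FastSA}$, a linear-time $\frac{1}{10}$-approximation algorithm. Their proof divides the service instances into four size categories and combines a local-ratio induction with a case analysis over the categories. We obtain the result with none of these. We let each resource be overloaded by one instance and then split the selection into three feasible solutions by first fit. Three short inequalities give the better ratio $\frac{1}{9}$. We also give a short direct proof of the $\frac{1}{10}$ guarantee for $\mathtt{FastSA}$ itself. The assumptions are those of the original theorem: the input lists the service instances, each is feasible on its own, and time is linear in the length of this list under unit-cost arithmetic.
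\end{abstract}

\section{Introduction}\label{sec:introduction}
Mobile Edge Computing (MEC) lets a device with little computing power run an accurate inference model on a nearby Edge Server (ES). When a backhaul network connects the ESs, a task can be uploaded to one ES and processed on another. The task then consumes bandwidth at the first ES and computational resource at the second. A scheduler must choose both ESs and both allocations so that deadlines are met and no capacity is exceeded.

Gao \emph{et al.}~\cite{fastsa} formulated this problem as a packing problem $\mathbf{P}$ over a set $\mathcal{L}$ of \emph{service instances}, each of which is one valid way to serve one task. Their main theorem~\cite[Theorem~3 and Section~IV-B]{fastsa} gives a $\frac{1}{10}$-approximation algorithm, $\mathtt{FastSA}$, that runs in $\mathcal{O}(|\mathcal{L}|)$ time. The proof forms four size categories and arranges them in two ordered lists. It analyzes a recursion on each list by induction, with one case per category, and then converts the recursion into a linear-time procedure.

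The categories address a single obstacle. A large instance can be rejected at a resource that is almost empty, and the instances accepted there are then too small to pay for the loss. In this paper, we remove the obstacle by rejecting an instance only when one of its resources is \emph{already full}. Every rejection is then paid for automatically. The resulting overload is easy to repair, because a single instance causes it at each resource. Our contributions, which hold for every input of $\mathbf{P}$ with $\mathcal{L}$ given explicitly, are the following.
\begin{itemize}
    \item We give a $\frac{1}{9}$-approximation algorithm that uses $\mathcal{O}(|\mathcal{L}|)$ operations (Theorem~\ref{thm:split}). Neither the algorithm nor its proof distinguishes large instances from small ones, and the running time can be read off the pseudocode.
    \item We prove the original statement about $\mathtt{FastSA}$ itself (Theorem~\ref{thm:fastsa}). One sum replaces the induction, and one ordering property replaces the category cases for both lists.
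\end{itemize}
The two proofs are independent of each other, and neither relies on an outside result.

\section{Related Works}\label{sec:related}

\begin{table}[t]
    \caption{Approximation guarantees for problem $\mathbf{P}$}
    \centering
    \footnotesize
    \begin{tabular}{lcll}
    \toprule
    Work & Ratio & Time & Main tools \\
    \midrule
    \cite{af} & $1/7$ & polynomial & iterated LP relaxation, splitting \\
    \cite{fastsa} & $1/10$ & linear & local ratio, four categories \\
    Theorem~\ref{thm:split} & $1/9$ & linear & prices, first fit \\
    \bottomrule
    \end{tabular}
    \label{tab:related}
\end{table}

Table~\ref{tab:related} lists the closest results. Within MEC, $\mathtt{FastSA}$ follows a local-ratio $\frac{1}{6}$-approximation for the problem without forwarding~\cite{idassign}, which also separates light instances from heavy ones. Further offloading studies are surveyed in~\cite{fastsa}.

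Outside MEC, $\mathbf{P}$ is a form of the coupled placement problem, for which Korupolu \emph{et al.}~\cite{coupled} obtained the ratio $\frac{1}{15}$. It is also a special case of bipartite generalized demand matching under a matroid constraint, for which Ahmadian and Friggstad~\cite[Theorem~1]{af} obtained $\frac{1}{7}$. Their ratio is better than ours. However, their algorithm solves a sequence of Linear Programs (LPs) and is analyzed through extreme points, so it does not yield the linear-time theorem.

The ingredients that we use are known. A forward pass that computes surpluses, followed by a backward pass that selects, appears in the work of Berman and DasGupta~\cite{bd}, Bar-Noy \emph{et al.}~\cite{barnoy}, and Akcoglu \emph{et al.}~\cite{opcost}. Accumulating surpluses at vertices is familiar from streaming matching~\cite{ps}, and choosing the best option at current prices from online allocation~\cite{disposal}. Replacing a local-ratio induction by a sum is an instance of the equivalence with the primal-dual method shown by Bar-Yehuda and Rawitz~\cite{br}. Pritchard and Chakrabarty~\cite{pc} and Ahmadian and Friggstad~\cite[Lemmas~12 and~13]{af} split an overloaded solution, obtained from an LP, into feasible parts. Pan and Goemans~\cite{pg} accept items until a capacity is exceeded, in a density-sorted greedy algorithm for demand matching with augmented capacities.

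Our addition is the combination. If the backward pass may overload, then the instance responsible for each overload comes first in the forward order among the accepted users of that resource. This is exactly what first fit needs.

\section{System Model and Problem Formulation}\label{sec:model}
We use the model of~\cite{fastsa}. There are $N$ tasks $n_1,\dots,n_N$ and a set of ESs, where ES $m_k$ offers $B_k$ bandwidth units and $C_k$ computing units.

\begin{definition}[Service Instance]
A service instance $\ell$ specifies a task, an offload-ES $m_j$ with an allocation $0<b_\ell\le B_j$, a process-ES $m_k$ with an allocation $0<c_\ell\le C_k$, and a utility $u(\ell)\ge 0$.
\end{definition}

In~\cite{fastsa}, an instance also fixes an offloading mode and an inference model, and it must meet the task's deadline. These details only determine the set $\mathcal{L}$ of instances and their utilities, so we allow $\mathcal{L}$ to be any finite set of instances. We write $\mathcal{L}_i$ for the instances of task $n_i$.

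We regard the bandwidth and the computing capacity of an ES as two different \emph{resources}. Each instance $\ell$ thus uses a set $V(\ell)$ of exactly two resources. Its \emph{share} $x_v(\ell)$ is $b_\ell/B_j$ if $v$ is the bandwidth of $m_j$, is $c_\ell/C_k$ if $v$ is the computing capacity of $m_k$, and is $0$ for every other resource $v$. In particular, $0\le x_v(\ell)\le 1$. For any function $f$ on instances, let $f(\mathcal{S})=\sum_{\ell\in\mathcal{S}}f(\ell)$. The integer program of~\cite{fastsa} then reads
\begin{subequations}
\begin{align}
    (\mathbf{P})\qquad & \max_{\mathcal{S}\subseteq\mathcal{L}}\ u(\mathcal{S}) \\
    \text{subject to:}\quad & x_v(\mathcal{S})\le 1 \quad \text{for every resource } v, \label{eq:capacity}\\
    & |\mathcal{S}\cap\mathcal{L}_i|\le 1 \quad \text{for every task } n_i. \label{eq:task}
\end{align}
\end{subequations}
A set is \emph{feasible} if it satisfies \eqref{eq:capacity} and \eqref{eq:task}. We ignore tasks and resources that occur in no instance. As in~\cite{fastsa}, arithmetic operations and array accesses take unit time.

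\section{Approximation Algorithms}\label{sec:algorithm}
Subsection~\ref{subsec:split} presents the category-free algorithm with its complete analysis. Subsections~\ref{subsec:fastsa} and~\ref{subsec:linear} treat $\mathtt{FastSA}$.

\subsection{Fill-and-Split Algorithm (FillSplit)}\label{subsec:split}
$\mathtt{FillSplit}$ (Algorithm~\ref{alg:split}) makes three passes. In the \emph{pricing pass}, each task picks the instance with the largest surplus at the current resource prices, and a positive surplus is added to the prices of its two resources. The \emph{filling pass} runs backward and accepts each instance with positive surplus unless one of its resources is already full. The \emph{splitting pass} runs forward and distributes the accepted instances among three solutions.

\begin{algorithm}[t]
    \caption{Fill and Split ($\mathtt{FillSplit}$)}\label{alg:split}
    \SetAlgoNoEnd
    Set every price $p_v$ to $0$, and set $\mathcal{T},\mathcal{S}_1,\mathcal{S}_2,\mathcal{S}_3$ to $\emptyset$\;
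    \For(\tcp*[f]{pricing}){$i=1,\dots,N$}{
        Choose $\ell_i\in\mathcal{L}_i$ maximizing $u(\ell)-\sum_v p_v x_v(\ell)$\;
        $w_i\leftarrow\max\{0,\ u(\ell_i)-\sum_v p_v x_v(\ell_i)\}$\;
        Add $w_i$ to $p_v$ for both $v\in V(\ell_i)$\;
    }
    \For(\tcp*[f]{filling}){$i=N,\dots,1$}{
        \If{$w_i>0$ and $x_v(\mathcal{T})<1$ for both $v\in V(\ell_i)$}{Add $\ell_i$ to $\mathcal{T}$\;}
    }
    \For(\tcp*[f]{splitting}){$\ell_i\in\mathcal{T}$, by increasing $i$,}{
        Add $\ell_i$ to the first of $\mathcal{S}_1,\mathcal{S}_2,\mathcal{S}_3$ that stays feasible\;
    }
    \Return the set of largest utility among $\mathcal{S}_1,\mathcal{S}_2,\mathcal{S}_3$\;
\end{algorithm}

\begin{theorem}\label{thm:split}
For every input of $\mathbf{P}$ and every order of the tasks, $\mathtt{FillSplit}$ returns a feasible solution with at least $\frac{1}{9}$ of the optimal utility in $\mathcal{O}(|\mathcal{L}|)$ time.
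\end{theorem}
\begin{proof}
Let $\mathcal{Q}$ be an optimal solution, $\mathcal{S}$ the output, and $W=\sum_i w_i$. We prove the three inequalities in
\[
    u(\mathcal{Q})\le 3W\le 3u(\mathcal{T})\le 9u(\mathcal{S}).
\]

\textbf{Pricing.} Prices never decrease, so at the final prices every $\ell\in\mathcal{L}_i$ satisfies $u(\ell)\le w_i+\sum_v p_v x_v(\ell)$. The final prices add up to $2W$. Summing over the feasible set $\mathcal{Q}$ gives $u(\mathcal{Q})\le W+\sum_v p_v=3W$.

\textbf{Filling.} The utility of $\ell_t\in\mathcal{T}$ is its surplus plus its cost at the prices set by the earlier tasks:
\[
    u(\ell_t)=w_t+\sum_{i<t}w_i\sum_{v\in V(\ell_i)}x_v(\ell_t).
\]
Let $\mathcal{T}_{>i}=\{\ell_t\in\mathcal{T}: t>i\}$. Summing over $\mathcal{T}$ gives
\[
    u(\mathcal{T})=\sum_i w_i\Big(\mathbf{1}[\ell_i\in\mathcal{T}]+\sum_{v\in V(\ell_i)}x_v(\mathcal{T}_{>i})\Big).
\]
If $w_i>0$, then either $\ell_i$ was accepted or $x_v(\mathcal{T}_{>i})\ge1$ for some $v\in V(\ell_i)$. The coefficient of $w_i$ is therefore at least $1$, and $u(\mathcal{T})\ge W$.

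\textbf{Splitting.} Among the members of $\mathcal{T}$ that use a resource $v$, call the one of smallest index the \emph{head} of $v$. The head was accepted last, so the other members have total share below $1$ on $v$. The head is also placed first, so it has room on $v$ in all three sets. Any other member has room on $v$ in every set that does not contain the head. Hence, when an instance is placed, each of its two resources rules out at most one of the three sets. Constraint~\eqref{eq:task} rules out none, since $\mathcal{T}$ has at most one instance per task. Thus all of $\mathcal{T}$ is placed, and $u(\mathcal{T})\le 3u(\mathcal{S})$.

Finally, each pass spends constant time per instance if we store the loads of $\mathcal{T},\mathcal{S}_1,\mathcal{S}_2,\mathcal{S}_3$ on each resource.
\end{proof}

\subsection{A Direct Analysis of FastSA}\label{subsec:fastsa}
We first describe the algorithm of~\cite{fastsa}. Label a share H if it exceeds $\frac12$ and L otherwise. Each instance receives two labels, the first for bandwidth and the second for computation. $\mathtt{FastSA}$ forms two lists. One contains the LL instances, then the HL instances, then the HH instances. The other contains the LH instances. It computes one solution from each list and returns the better one.

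Consider one list $\ell^1,\dots,\ell^n$, and define
\begin{equation*}
\kappa_r(\ell^t)=
\begin{cases}
0 & \text{if } t<r,\\
1 & \text{if } t\ge r \text{, same task},\\
2\sum_{v\in V(\ell^r)}x_v(\ell^t) & \text{otherwise},
\end{cases}
\end{equation*}
where ``same task'' means that $\ell^r$ and $\ell^t$ serve the same task. For $t=1,\dots,n$, the algorithm computes
\begin{equation}\label{eq:weights}
    w_t=\max\Big\{0,\ u(\ell^t)-\sum_{r<t}w_r\,\kappa_r(\ell^t)\Big\}.
\end{equation}
Then, starting from $\mathcal{S}=\emptyset$, it visits $r=n,\dots,1$ and adds $\ell^r$ to $\mathcal{S}$ whenever $w_r>0$ and $\mathcal{S}\cup\{\ell^r\}$ is feasible.

This is the iterative form of $\mathtt{FastSA}$~\cite[Algorithm~2]{fastsa}. The recursive form~\cite[Algorithm~1]{fastsa} picks the leftmost instance $\ell^r$ of positive residual utility and subtracts $\kappa_r$ times that residual from the remaining instances. Residuals never increase, so it picks exactly the instances with $w_r>0$, with residuals $w_r$. Returning from the recursion is then the backward pass above.

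\begin{theorem}[Gao \emph{et al.}~\cite{fastsa}]\label{thm:fastsa}
For every input of $\mathbf{P}$ and every order within the categories, $\mathtt{FastSA}$ returns a feasible solution with at least $\frac{1}{10}$ of the optimal utility.
\end{theorem}
\begin{proof}
Fix either list, and let $\mathcal{S}$ be its solution, which is feasible by construction. Along the list, neither label ever changes from H to L. Hence:
\begin{itemize}
    \item[$(*)$] If an instance takes more than half of a resource, then so does every later instance that uses this resource.
\end{itemize}

We claim that $\kappa_r(\mathcal{S})\ge1$ whenever $w_r>0$. This is clear if $\mathcal{S}'=\mathcal{S}\cap\{\ell^r,\dots,\ell^n\}$ serves the task of $\ell^r$. Otherwise $\ell^r$ was rejected because $x_v(\mathcal{S}')+x_v(\ell^r)>1$ for some $v\in V(\ell^r)$. Since $x_v(\ell^r)\le1$, some member of $\mathcal{S}'$ uses $v$. One of the two terms exceeds $\frac12$, and if the second does, then so does the first by $(*)$. Thus $\kappa_r(\mathcal{S})\ge 2x_v(\mathcal{S}')>1$, as claimed.

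Let $\mathcal{Q}$ be any feasible subset of the list. Constraints \eqref{eq:capacity} and \eqref{eq:task} give $\kappa_r(\mathcal{Q})\le 1+2+2=5$. By \eqref{eq:weights}, we have $u(\ell^t)\le\sum_r w_r\kappa_r(\ell^t)$, with equality when $w_t>0$, and so with equality on $\mathcal{S}$. Therefore
\[
    u(\mathcal{Q})\le\sum_r w_r\,\kappa_r(\mathcal{Q})\le 5\sum_r w_r\,\kappa_r(\mathcal{S})=5u(\mathcal{S}).
\]
One of the two lists contains at least half of the utility of an optimal solution. Taking that part as $\mathcal{Q}$ proves the theorem.
\end{proof}

\subsection{Linear Running Time of FastSA}\label{subsec:linear}
For completeness, we verify the running time, using the bookkeeping of~\cite{fastsa}. Maintain the sums $U_i$, $U_v$, and $U_{iv}$ of the values $w_r$ computed so far, taken over the instances that serve task $n_i$, that use resource $v$, and that do both, respectively. If $\ell^t$ serves $n_i$, then the sum in \eqref{eq:weights} equals
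\[
    U_i+2\sum_{v\in V(\ell^t)}x_v(\ell^t)\,(U_v-U_{iv}).
\]
Each instance reads and updates five counters, and one preliminary scan of the list sets all needed counters to zero. The backward pass tests feasibility in constant time from stored loads and task flags. Forming the lists also takes linear time, so $\mathtt{FastSA}$ runs in $\mathcal{O}(|\mathcal{L}|)$ time.

\section{Conclusion}\label{sec:conclusion}
This paper showed that size categories are not needed to approximate $\mathbf{P}$ in time linear in the number of service instances. Overloading each resource by one instance and splitting by first fit gives the ratio $\frac19$ with a short proof. A similar sum, together with one ordering property, proves the $\frac1{10}$ guarantee of $\mathtt{FastSA}$. These are worst-case results, and we have not compared the two algorithms experimentally. A natural next question is whether the ratio $\frac17$ of~\cite{af} can be reached in linear time.

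\end{document}
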